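\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assume}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\KL}{\operatorname{KL}}

\title{Margin adaptation at a fixed temperature for hinge-loss\\ Gibbs posteriors, and the exact price of clipping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

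\begin{abstract}
Misclassification bounds for Gibbs posteriors use a temperature that depends on the unknown noise level, or select it from the data. We ask whether one prior and one temperature, both fixed in advance, can be optimal at every noise level. For the hinge loss, the answer is determined by the range of the functions in the prior. If they may exceed $1$ in absolute value, by any amount, the answer is yes. For any list of classifiers we construct such a prior, and prove an oracle inequality that holds for every distribution. Applied to sparse deep networks, a single posterior is minimax up to logarithms for all margin exponents, both for smooth regression functions and for smooth decision boundaries. If the functions are clipped to $[-1,1]$, the answer is no for every prior and every temperature. We find the exact best rate in that case over any finite union of H\"older classes with margin conditions. It can be $n^{-1/3}$ when the minimax rate is arbitrarily close to $n^{-1/2}$. The lower bound also covers all data-independent penalties for the zero-one loss.
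\end{abstract}

\section{Introduction}

Deep network classifiers trained with the hinge loss attain minimax rates, up to logarithms, under smoothness and margin conditions \citep{kim,zhang}. These rates depend on two unknown quantities. One is the complexity of the target. The other is the amount of label noise, measured by the margin exponent of \citet{mammen} and \citet{tsybakov}.

A prior on architectures takes care of the first quantity, as is well established in regression \citep{polson,cherief,castillo}. For classification, \citet{mai} studies the hinge-loss Gibbs posterior with a spike-and-slab prior and a rule for selecting the architecture. The second quantity remains in that procedure. Its inverse temperature is $\lambda=\sqrt n$ for slow rates and $\lambda=2n/(3C+2)$ for fast rates, where $C$ is the constant of a low-noise assumption. Its bounds also multiply the best error by a factor larger than one, which comes from an assumption comparing the hinge and zero-one risks.

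The dependence of the temperature on the noise is a general feature of the theory \citep{grunwaldmehta,syring}. It is usually removed by a second, data-driven step. One can select the temperature \citep{catoni,safe}, estimate a penalty \citep{koltchinskii,arlot}, or aggregate on a held-out sample \citep{lecue}. The deterministic penalties of \citet{sqrt} and \citet{tarigan} adapt to the margin in particular models, under conditions on the law of the features. On the negative side, \citet{grunwaldlangford} and \citet{zhu} exhibit priors for which Bayesian and PAC-Bayesian classifiers overfit. These results leave open whether a well-chosen prior can make the second step unnecessary for all distributions.

We settle this question for the hinge loss. Let the prior charge functions bounded by $F$.
\begin{itemize}
\item If $F>1$, no tuning is needed. For any list of classifiers there is a prior, independent of $n$, whose posterior at $\lambda=n$ satisfies, up to constants, the PAC-Bayes bound of the best temperature (Theorem~\ref{thm:oracle}). It also satisfies a stronger, chained bound (Theorem~\ref{thm:chain}). Neither result makes any assumption on the distribution.
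\item If $F\le1$, no prior and no temperature can adapt. Over a union of classes, the best possible rate combines the worst noise with the worst complexity, even when these belong to different classes (Theorem~\ref{thm:clip}).
\end{itemize}
Clipping a function to $[-1,1]$ keeps its sign and never increases its hinge loss, and it is a standard device \citep{steinwart}. Our results show that, applied to the functions in a prior, it can cost a power of $n$. The adaptive rates themselves can also be reached by sample splitting. What is new is that an ordinary Gibbs posterior reaches them, and the exact condition under which it can.

The upper bound builds on two earlier ideas. These are the square root penalty of \citet{sqrt} and generic chaining \citep{talagrand}, which \citet{audibertbousquet} brought into PAC-Bayesian analysis. Our prior makes the hinge loss itself generate an empirical chaining penalty. Writing a concave penalty as a Laplace exponent is familiar from shrinkage priors \citep{polsonscott}. The lower bound uses two different random distributions whose Poissonized net label counts have exactly the same law.

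Section~\ref{sec:method} describes the problem and the prior. Section~\ref{sec:main} states the results, and Section~\ref{sec:proof} proves them.

\subsubsection*{Notations}
We write $(a)_+=\max(a,0)$ and set $\sign(0)=1$. The usual H\"older norm of order $\beta>0$ is $\|\cdot\|_{\mathcal C_\beta}$. From now on, $C$ is an absolute constant that may change from line to line. Constants hidden in $\lesssim$ and $\asymp$ may depend on the parameters of the classes considered, but not on $n$. We often use $\sum_{0\le k<K}2^{k/2}\le\frac52\,2^{K/2}$.

\section{Problem and method}\label{sec:method}

\subsection{Problem statement}
We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)$ with law $P$ on $[-1,1]^d\times\{-1,1\}$. Let $m(x)=\E[Y\mid X=x]$. A classifier is a measurable map $h$ with values in $\{-1,1\}$, and its error is $R(h)=\Prob(h(X)\ne Y)$. The Bayes classifier is $h^*=\sign m$. Put
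\begin{align*}
\cE(h)&=R(h)-R(h^*)=\E\big[|m(X)|\one\{h(X)\ne h^*(X)\}\big],\\
\Delta(h,h')&=\Prob(h(X)\ne h'(X)),\qquad \omega(t)=\E(t-|m(X)|)_+ .
\end{align*}
The function $\omega$ measures the noise. Since $t\le|m|+(t-|m|)_+$, and since two classifiers that disagree at a point cannot both agree with $h^*$ there,
\begin{equation}\label{eq:noise}
t\,\Delta(h,h')\le\cE(h)+\cE(h')+\omega(t)\qquad\text{for all }t>0 .
\end{equation}

The method starts from an arbitrary list of classifiers $h_1,h_2,\dots$, chosen without the data. The complexity of $h_j$ is $\log j$. For $k\ge0$ put
\[
N_k=2^{2^k},\qquad \cH_k=\{h_1,\dots,h_{N_k}\},\qquad \Delta(h,\cH_k)=\min_{g\in\cH_k}\Delta(h,g).
\]

\subsection{Deep neural networks}\label{sec:nets}
Our main example is a list of sparse networks. Consider a feedforward ReLU network that reads $s\ge1$ of the $d$ coordinates and has $L$ layers of width at most $D\ge s$. It has at most $T=LD(D+1)$ coefficients. Suppose that at most $S\ge1$ of them are nonzero, and that all lie in $2^{-q}\mathbb Z\cap[-1,1]$ with $q\ge1$. Give this description the mass
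\[
2^{-s-L-S-q}\,[D(D+1)]^{-1}\,d^{-s}\,T^{-S}\,(2^{q+1}+1)^{-S}.
\]
These are spike-and-slab weights with a discrete slab, and they sum to at most one. The \emph{network list} consists of the signs of these networks in order of decreasing mass. Its $j$th entry has mass at most $1/j$, so
\begin{equation}\label{eq:index}
\log j\le C\big[s\log(2d)+L+S\,(q+\log(2LD))\big].
\end{equation}

\subsection{EWA procedure using the empirical hinge loss}
For a prior $\pi$ on real-valued functions, the exponentially weighted aggregate (EWA), or Gibbs posterior, is
\begin{equation}\label{eq:gibbs}
\hat\rho_\lambda(df)\propto\exp[-\lambda r_n(f)]\,\pi(df),\qquad
r_n(f)=\frac1n\sum_{i=1}^n(1-Y_if(X_i))_+ .
\end{equation}
As in \citet{mai}, we draw $\hat f\sim\hat\rho_\lambda$ and predict with $\hat h=\sign\hat f$. Only the prior is different. We take $\lambda=\tau n$, where $\tau>0$ is arbitrary.

\subsubsection{Extrapolation prior}
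Fix $F>1$ and generate the following variables.
\begin{enumerate}
\item Draw a level $J\ge0$ with probability proportional to $2^{-J-1}\exp(-1200\,\tau2^J)$.
\item For $0\le k\le J$, independently, draw $g_k$ uniformly from the first $N_k$ entries of the list.
\item For $0\le k<J$, put $\zeta_k=400\,\tau2^k/G_k^2$, with independent standard normal variables $G_k$.
\end{enumerate}
Condition their joint law on the event that $\zeta_k\le\frac{F-1}{5}2^{(k-J)/2}$ for all $k<J$. The \emph{extrapolation prior} is the resulting law of
\begin{equation}\label{eq:prior}
f=g_J+\sum_{k<J}\zeta_k(g_J-g_k)=g_J\Big(1+2\sum_{k<J}\zeta_k\one\{g_J\ne g_k\}\Big).
\end{equation}
Thus $\sign f=g_J$ and $1\le|f|\le F$. For the network list, $f$ is a sparse network whose last hidden layer has $J+1$ sign units, and $\hat h$ is the sign of a single sparse ReLU network.

\begin{remark}
The hinge loss of \eqref{eq:prior} charges extra for the mistakes that $g_J$ makes where it departs from a simpler classifier. Integrating out $\zeta_k$ turns this charge into the square root of the number of such mistakes. That is the scale of the random fluctuations where labels are noisy. The posterior therefore measures the noise, although the prior does not know it.
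\end{remark}

\section{Main results}\label{sec:main}

\subsection{Assumptions}
The general results need no assumption on $P$. For rates we use the margin condition.

\begin{assume}\label{asm:margin}
There are $\alpha\in[0,\infty)$ and $B\ge1$ such that $\Prob(|m(X)|\le t)\le Bt^\alpha$ for all $t>0$.
\end{assume}

It implies $\omega(t)\le Bt^{1+\alpha}$. It also implies $\cE(\sign\varphi)\le Bt^{1+\alpha}$ whenever $\|\varphi-m\|_\infty\le t$.

\subsection{General results}
In this subsection $\pi$ is the extrapolation prior, $\lambda=\tau n$, and $t_0=\min(1,\tau,F-1)$. Probabilities and expectations refer to both the sample and the draw.

\begin{theorem}\label{thm:oracle}
For every list, every $P$, every $n$ and every $\epsilon\in(0,1)$, with probability at least $1-2\epsilon$,
\[
\cE(\hat h)\le\inf_{j\ge1,\ 0<t\le t_0}\Big\{5\,\cE(h_j)+\omega(t)+C\,\frac{\log(2j/\epsilon)}{nt}\Big\}.
\]
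The same bound holds for $\E\,\cE(\hat h)$ with $\log(2j)$ in place of $\log(2j/\epsilon)$.
\end{theorem}

The usual PAC-Bayes argument gives this bound for one value of $t$, of order $\lambda/n$. Here it holds for all $t\le t_0$ at once, with no additional logarithm. The Bayes error has coefficient one, and no comparison between the hinge and zero-one risks is assumed.

The next theorem shows that a complex classifier costs less when it is close to simpler ones.

\begin{theorem}\label{thm:chain}
In the setting of Theorem~\ref{thm:oracle}, with probability at least $1-2\epsilon$,
\[
\cE(\hat h)\le5\,\cE(h)+\omega(t)+C\left[\frac{2^\kappa}{nt}+\sum_{k=\kappa}^{K-1}\sqrt{\frac{2^k\Delta(h,\cH_k)}{n}}+\frac{2^K}{nt_0}\right]
\]
for all $t>0$, all integers $0\le\kappa\le K$ with $2^\kappa\ge\log(1/\epsilon)$, and all $h\in\cH_K$.
\end{theorem}

Continuous priors, including the spike-and-slab prior of \citet{mai}, are handled by sampling the list before seeing the data.

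\begin{corollary}\label{cor:kl}
Let $h_1,h_2,\dots$ be independent draws from any probability measure $\pi_0$ on classifiers. Averaging also over the list,
\[
\E\,\cE(\hat h)\le\inf_{\rho,\ 0<t\le t_0}\Big\{10\int\cE\,d\rho+\omega(t)+C\,\frac{1+\KL(\rho,\pi_0)}{nt}\Big\},
\]
where $\rho$ ranges over probability measures on classifiers.
\end{corollary}

The construction also transfers to other losses.

\begin{corollary}\label{cor:loss}
Let $\ell:\mathbb R\to[0,\infty)$ be continuous, nonincreasing and unbounded. For every list and every $n$ there is a prior $\tilde\pi$, not depending on $P$, with the following property. The posterior proportional to $\exp[-\sum_i\ell(Y_if(X_i))]\,\tilde\pi(df)$ satisfies Theorems~\ref{thm:oracle} and~\ref{thm:chain} with $t_0=1$ and with $1-4\epsilon$ in place of $1-2\epsilon$.
\end{corollary}

For the logistic loss this is an untempered Bayesian posterior. Its classifier adapts to the margin however badly the model describes the class probabilities.

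\subsection{Rates in specific settings}
Throughout this subsection we use one posterior, given by the network list, $F=2$ and $\lambda=n\ge3$.

Call a function $\varphi$ \emph{$\gamma$-approximable} if there are $s$ and $B'$ such that the following holds. For each $y\in(0,1/2)$, some ReLU network reading $s$ coordinates is within $y$ of $\varphi$ in supremum norm, has coefficients in $[-1,1]$, and satisfies
\[
L\le B'\log(1/y),\qquad \max(S,D)\le B'y^{-\gamma}\log(1/y).
\]
By Theorem~5 of \citet{schmidt}, a $\beta$-H\"older function of $s$ coordinates is $(s/\beta)$-approximable, with $B'$ uniform over H\"older balls. The proof of Theorem~1 in that paper gives the corresponding statement for compositions of H\"older functions.

\subsubsection*{Smooth regression function, in low or high dimension}
\begin{example}\label{ex:reg}
Assumption~\ref{asm:margin} holds and $m$ is $\gamma$-approximable. The dimension $d$ may exceed $n$.
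\end{example}

\begin{proposition}\label{prop:reg}
In Example~\ref{ex:reg}, with a constant depending only on $\alpha,\gamma,s,B,B'$,
\[
\E\,\cE(\hat h)\lesssim\Big(\frac{\log^3n}{n}\Big)^{\frac{1+\alpha}{2+\alpha+\gamma}}+\Big(\frac{\log d}{n}\Big)^{\frac{1+\alpha}{2+\alpha}} .
\]
\end{proposition}

\begin{remark}
For H\"older functions the first term is minimax up to its logarithm \citep{audibert}. It agrees with the bound of \citet{zhang}, where the architecture is chosen for the given class.
\end{remark}

\subsubsection*{Smooth decision boundary}
\begin{example}\label{ex:bdy}
The dimension $d\ge2$ is fixed, Assumption~\ref{asm:margin} holds, and $X$ has a density bounded by $B$. Moreover, $h^*(x)=\sign(x_d-b(x_1,\dots,x_{d-1}))$, where $\|b\|_{\mathcal C_\beta}\le B$ and $\gamma=(d-1)/\beta<1$. No regularity of $|m|$ is assumed.
\end{example}

\begin{proposition}\label{prop:bdy}
In Example~\ref{ex:bdy}, $\E\,\cE(\hat h)\lesssim(\log^3n/n)^{\frac{1+\alpha}{2+\alpha+\alpha\gamma}}$.
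\end{proposition}

\begin{remark}
This is the minimax exponent of \citet{tsybakov}. The proof uses Theorem~\ref{thm:chain}. Theorem~\ref{thm:oracle} alone gives $(1+\alpha)\gamma$ in place of $\alpha\gamma$, which is the exponent obtained by \citet{kim}.
\end{remark}

\subsection{The price of clipping}

\begin{definition}
A \emph{net-count rule} is a possibly randomized classifier whose law, for each $n$, depends on the sample only through the signed measure $\sum_iY_i\delta_{X_i}$.
\end{definition}

If $|f|\le1$, then $r_n(f)=1-n^{-1}\sum_iY_if(X_i)$. Any procedure that uses the data only through these empirical risks is therefore a net-count rule. This includes the draw, the vote and the mode of \eqref{eq:gibbs} for any prior on such functions. It includes the architecture selection rule of \citet{mai} applied to clipped networks. It also includes choosing $\lambda$ by any criterion built from $r_n$ and Kullback--Leibler divergences to the prior. The same is true for the zero-one loss with any data-independent penalty, and for every loss with $\ell(z)+\ell(-z)$ constant, such as the ramp and sigmoid losses.

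Let $\cP(\alpha,\beta,B)$ be the set of laws that satisfy Assumption~\ref{asm:margin} and have a version of $m$ with $\|m\|_{\mathcal C_\beta}\le B$. Define the noise and complexity exponents
\[
a=\frac1{1+\alpha},\qquad b=\frac{d}{\beta(1+\alpha)} .
\]
For $B$ large enough, the minimax rate over this class is $n^{-1/(1+a+b)}$ \citep{audibert,zhang}.

\begin{theorem}\label{thm:clip}
Fix $d$ and finitely many pairs $(\alpha_i,\beta_i)\in[0,\infty)\times(0,\infty)$, with exponents $(a_i,b_i)$. Let $B$ be large enough in terms of these, and let $\cP=\bigcup_i\cP(\alpha_i,\beta_i,B)$. Then, as $n\to\infty$:
\begin{enumerate}
\item[(i)] With the infimum taken over all net-count rules,
\[
\inf_{\hat h}\ \sup_{P\in\cP}\E\,\cE(\hat h)\asymp n^{-1/(1+\max_ia_i+\max_ib_i)} .
\]
For each $0<F\le1$, this is also the best rate of a draw from \eqref{eq:gibbs}, over all $\lambda$ and all priors on functions bounded by $F$. Both may depend on $n$ and on $\cP$.
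\item[(ii)] For each $F>1$ there is a prior on functions bounded by $F$, independent of $n$, whose posterior at $\lambda=n$ satisfies
\[
\sup_{P\in\cP(\alpha_i,\beta_i,B)}\E\,\cE(\hat h)\lesssim n^{-1/(1+a_i+b_i)}\qquad\text{for every }i .
\]
\end{enumerate}
\end{theorem}

Clipping thus replaces $\max_i(a_i+b_i)$ by $\max_ia_i+\max_ib_i$. For instance, take the two pairs $(0,kd)$ and $(k-1,d/k)$ with $k>1$. Each class has minimax rate $n^{-1/(2+1/k)}$, and one unclipped posterior attains it on both. The best clipped posterior has rate $n^{-1/3}$.

\begin{corollary}\label{cor:nofast}
Suppose that a sequence of net-count rules attains the minimax rate on $\cP(0,\beta',B)$ for all $\beta'$ and all large $B$. Then, for every $(\alpha,\beta)$ and all large $B$, its worst-case excess error on $\cP(\alpha,\beta,B)$ is at least of order $n^{-1/(2+b)}$. In particular, it has no fast rate on any of these classes.
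\end{corollary}

\begin{remark}\label{rem:scope}
The classes above place no restriction on the law of $X$, and the lower bound uses discrete laws. For Gibbs draws it also holds when $X$ is required to have a density, as we show after its proof. We make no such claim for uniformly bounded densities. All our results are statistical: the constants are not optimized, and we do not address the cost of sampling.
\end{remark}

\section{Proof}\label{sec:proof}

\subsection*{Proof of the general results}

\begin{proof}[\bf Proof of Theorem~\ref{thm:chain}]
For classifiers $h,g$, put
\[
e(h)=\#\{i:h(X_i)\ne Y_i\},\qquad e(h|g)=\#\{i:h(X_i)\ne Y_i,\ g(X_i)=Y_i\}.
\]
Splitting according to whether $h(X_i)=Y_i$ gives $e(h'|g)\le e(h'|h)+e(h|g)$.

\medskip\noindent\textit{Step 1: the draw nearly minimizes a penalized error.}
Define
\[
\psi_k(h)=-\frac1{2\tau}\log\Big(\frac1{N_k}\sum_{j\le N_k}\exp\Big[-40\tau\sqrt{2^ke(h|h_j)}\Big]\Big),
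\qquad
V(J,h)=e(h)+\sum_{k<J}\psi_k(h)+600\cdot2^J .
\]
Bounding the average by its largest term, keeping a single term, and using the triangle inequality above give, respectively,
\begin{align}
\psi_k(h)&\ge20\min_{g\in\cH_k}\sqrt{2^ke(h|g)},\label{eq:psi1}\\
\psi_k(h)&\le20\sqrt{2^ke(h|g)}+2^k/\tau\qquad(g\in\cH_k),\label{eq:psi2}\\
\psi_k(h')&\le\psi_k(h)+20\sqrt{2^ke(h'|h)}.\label{eq:psi3}
\end{align}

For $f$ as in \eqref{eq:prior}, the hinge loss is zero at a correctly classified point and $1+|f|$ at any other. Hence
\[
\lambda r_n(f)=2\tau e(g_J)+2\tau\sum_{k<J}\zeta_k\,e(g_J|g_k).
\]
Let $W(J,j)$ be the unnormalized posterior mass of the event that the level is $J$ and that $g_J$ is the $j$th entry. The integral over $(g_k,\zeta_k)_{k<J}$ factorizes. Apply Lemma~\ref{lem:levy} to the $k$th factor with
\[
c=400\tau2^k,\qquad s=2\tau e(h_j|g_k),\qquad z=\tfrac{F-1}5\,2^{(k-J)/2}.
\]
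Then $\sqrt{2cs}=40\tau\sqrt{2^ke(h_j|g_k)}$, and the terms $2c/z$ sum to at most $10^4\tau2^J/(F-1)$. We obtain
\[
2^{-J}\exp\Big[-\frac{10^4\tau2^J}{F-1}\Big]\le\frac{W(J,j)}{2^{-J-1}N_J^{-1}\exp[-2\tau V(J,h_j)]}\le1 .
\]
By the lower bound, the total mass is at least $\exp(-2\tau V_*)$, where
\[
V_*=\inf_{K\ge0,\ h\in\cH_K}\{V(K,h)+C2^K/t_0\}.
\]
The numbers $2^{-J-1}N_J^{-1}$ sum to one over $J\ge0$ and $j\le N_J$. By the upper bound, for every sample, the drawn pair $(\hat J,\hat h)$ therefore satisfies
\begin{equation}\label{eq:nearmin}
V(\hat J,\hat h)\le V_*+\frac{\log(1/\epsilon)}{2\tau}
\end{equation}
with posterior probability at least $1-\epsilon$.

\medskip\noindent\textit{Step 2: a deviation event.}
Let $\cN=\{x:|m(x)|\le1/2\}$ and $\ell_g(x,y)=\one\{g(x)\ne y\}$. For $g,g'\in\cH_k$, consider the three functions
\[
(\ell_g-\ell_{g'})\one_{\cN},\qquad(\ell_g-\ell_{g'})\one_{\cN^c},\qquad\ell_g(1-\ell_{g'}).
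\]
Apply Lemma~\ref{lem:bern} with $x=6\cdot2^k$ to each such function $\phi$. Let $k_0$ be the least $k\ge0$ with $2^k\ge\log(1/\epsilon)$. Outside an event of probability at most
\[
\sum_{k\ge k_0}6N_k^2\exp(-6\cdot2^k)\le\sum_{k\ge k_0}\exp(-2.8\cdot2^k)\le\epsilon,
\]
all these functions, at all levels $k\ge k_0$, satisfy
\begin{equation}\label{eq:dev}
\Big|\sum_i\phi(X_i,Y_i)-n\E\phi\Big|\le4\sqrt{2^kn\E\phi^2}+6\cdot2^k .
\end{equation}
From now on we assume \eqref{eq:nearmin} and \eqref{eq:dev}, and the argument is deterministic.

Fix $\kappa,K,h$ as in the theorem and let $K'=\max(\hat J,K)$. Introduce the pseudometrics
\[
\sigma(g,g')=\sqrt{n\Delta(g,g')},\qquad
\sigma_{\cN}(g,g')=\sqrt{n\Prob(g(X)\ne g'(X),\ X\in\cN)} .
\]
Let $g,g'\in\cH_{K'}$ and $v=n\E[\ell_g(1-\ell_{g'})]$. On $\cN$ each label has conditional probability at least $1/4$, so
$\sigma_{\cN}(g,g')^2/4\le v\le\sigma(g,g')^2$. By \eqref{eq:dev}, $|e(g|g')-v|\le4\sqrt{2^{K'}v}+6\cdot2^{K'}$. Solving these two quadratic inequalities gives
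\begin{align}
\sqrt{e(g|g')}&\le\sigma(g,g')+3\cdot2^{K'/2},\label{eq:A}\\
\sigma_{\cN}(g,g')&\le2\sqrt{e(g|g')}+12\cdot2^{K'/2}.\label{eq:B}
\end{align}

\medskip\noindent\textit{Step 3: comparing the training errors.}
For $\kappa\le k\le K'$ choose $\hat u_k,u_k\in\cH_k$ as follows. Let $\hat u_k$ minimize $e(\hat h|\cdot)$ if $k<\hat J$, and let $\hat u_k=\hat h$ otherwise. Let $u_k$ minimize $\sigma(h,\cdot)$ if $k<K$, and let $u_k=h$ otherwise. Put
\[
\hat\Sigma=\sum_{\kappa\le k<K'}\sqrt{2^ke(\hat h|\hat u_k)},\qquad
\Sigma=\sum_{\kappa\le k<K'}2^{k/2}\sigma(h,u_k),\qquad
\Gamma=2^{\kappa/2}\sigma(\hat h,h).
\]
Since $\log(1/\epsilon)\le2^K$, inequality \eqref{eq:nearmin} implies
\[
e(\hat h)-e(h)\le\sum_{k<K}\psi_k(h)-\sum_{k<\hat J}\psi_k(\hat h)-600\cdot2^{\hat J}+C2^K/t_0 .
\]
Each level $k<\kappa$ contributes at most $20\sqrt{2^ke(h|\hat h)}+2^k/\tau$ to the difference of the two sums. This follows from \eqref{eq:psi3} if $k<\hat J$, and from \eqref{eq:psi2} with $g=\hat h$ if $k\ge\hat J$. At the levels $k\ge\kappa$, bound $\psi_k(h)$ by \eqref{eq:psi2} with $g=u_k$, and $\psi_k(\hat h)$ by \eqref{eq:psi1}. Applying \eqref{eq:A} to $e(h|\hat h)$ and to each $e(h|u_k)$, we get
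\begin{equation}\label{eq:train}
e(\hat h)-e(h)\le50\Gamma+20\Sigma-20\hat\Sigma+150\cdot2^{K'}-600\cdot2^{\hat J}+C2^K/t_0 .
\end{equation}

\medskip\noindent\textit{Step 4: passing to the true errors.}
For $A\in\{\cN,\cN^c\}$ let $U_A(g)=n\E[\ell_g\one_A]-\sum_i\ell_g(X_i,Y_i)\one_A(X_i)$. Thus $nR(g)=e(g)+U_{\cN}(g)+U_{\cN^c}(g)$.

To control $U_{\cN}$, follow the chain
\[
\hat h=\hat u_{K'},\ \dots,\ \hat u_\kappa,\ u_\kappa,\ \dots,\ u_{K'}=h .
\]
Apply \eqref{eq:dev} at level $k+1$ to each link between the indices $k$ and $k+1$, and at level $\kappa$ to the middle link. Bound the $\sigma_{\cN}$-length of each link by the triangle inequality through $\hat h$, through $h$, or, for the middle link, through both. Since $4+4\sqrt2<10$,
\begin{align}
U_{\cN}(\hat h)-U_{\cN}(h)
&\le4\Gamma+10\Sigma+10\sum_{\kappa\le k<K'}2^{k/2}\sigma_{\cN}(\hat h,\hat u_k)+24\cdot2^{K'}\nonumber\\
&\le4\Gamma+10\Sigma+20\hat\Sigma+324\cdot2^{K'},\label{eq:noisy}
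\end{align}
where the second line uses \eqref{eq:B}.

On $\cN^c$ we have $|m|>1/2$, so
\[
v':=n\Prob(\hat h(X)\ne h(X),\ X\in\cN^c)\le2n[\cE(\hat h)+\cE(h)].
\]
Use \eqref{eq:dev} at level $K'$, together with $4\sqrt{xv'}\le v'/6+24x$. This gives
\begin{equation}\label{eq:clean}
U_{\cN^c}(\hat h)-U_{\cN^c}(h)\le\frac n3[\cE(\hat h)+\cE(h)]+30\cdot2^{K'} .
\end{equation}

Add \eqref{eq:train}, \eqref{eq:noisy} and \eqref{eq:clean}. The terms in $\hat\Sigma$ cancel, and $504\cdot2^{K'}-600\cdot2^{\hat J}\le504\cdot2^K$. After rearranging,
\[
\cE(\hat h)\le2\,\cE(h)+81\sqrt{\frac{2^\kappa\Delta(\hat h,h)}n}+\frac{45\Sigma}n+\frac{C2^K}{nt_0}.
\]
The square root term is at most $\frac t2\Delta(\hat h,h)+C2^\kappa/(nt)$. Inequality \eqref{eq:noise} now gives the theorem.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:oracle}]
In Theorem~\ref{thm:chain}, take $h=h_j$ and let $\kappa=K$ be the least nonnegative integer with $2^K\ge\max(\log_2j,\log(1/\epsilon))$. The sum is empty and $2^K\le C\log(2j/\epsilon)$. For the expectation, fix $j$ and $t$ and integrate the tail bound.
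\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kl}]
Fix $\rho$ with $\KL(\rho,\pi_0)<\infty$, and let $A=\{h:\cE(h)\le2\int\cE\,d\rho\}$. Then $\rho(A)\ge1/2$. The data processing inequality gives $\KL(\rho,\pi_0)\ge\frac12\log(1/\pi_0(A))-\log2$. The first index $j$ with $h_j\in A$ has mean $1/\pi_0(A)$. By Jensen's inequality, $\E\log j\le2\KL(\rho,\pi_0)+2\log2$. Apply Theorem~\ref{thm:oracle} conditionally on the list, with this index.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:loss}]
We may assume $\inf\ell=0$. Choose $z_n>0$ with $\ell(z_n)\le1/n$. Take the extrapolation prior with $F=2$ and $\tau=\max(1,\ell(-z_n))$. For $w\ge2\tau$, let $z(w)$ be the least $z\ge z_n$ with $\ell(-z)=w$. Let $\tilde\pi$ be the law of $\tilde f=\sign(f)\,z(\tau(1+|f|))$. Since $|f|\ge1$,
\[
0\le\ell(y\tilde f(x))-\tau(1-yf(x))_+\le1/n\qquad\text{for all }x,y .
\]
The new posterior of the underlying variables thus has density at most $\exp(1)<3$ with respect to the hinge posterior. Also $\sign\tilde f=\sign f$. Hence \eqref{eq:nearmin} fails with probability at most $3\epsilon$, and the rest of the proof is unchanged.
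\end{proof}

\subsection*{Proof of the rates}
Consider a network with coefficients in $[-1,1]$. By induction, the activations of layer $l$ are at most $(D+1)^l$, and rounding the coefficients to $2^{-q}\mathbb Z$ changes them by at most $2^{-q}l(D+1)^l$. If $\varphi$ is $\gamma$-approximable, we may therefore take $q\lesssim\log^2(1/y)$. By \eqref{eq:index}, the network list contains $h_j=\sign\tilde\varphi$ with
\begin{equation}\label{eq:approx}
\|\tilde\varphi-\varphi\|_\infty\le2y,\qquad\log(2j)\lesssim y^{-\gamma}\log^3(1/y)+\log d .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:reg}]
Let $t$ be the larger of $(\log^3n/n)^{1/(2+\alpha+\gamma)}$ and $(\log d/n)^{1/(2+\alpha)}$. The claim is trivial if $t\ge1/2$. Otherwise, use \eqref{eq:approx} with $\varphi=m$ and $y=t$. Theorem~\ref{thm:oracle} gives
\[
\E\,\cE(\hat h)\lesssim t^{1+\alpha}+\frac{t^{-\gamma}\log^3n+\log d}{nt}\lesssim t^{1+\alpha}.\qedhere
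\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bdy}]
We may assume that $n$ is large. Put $l_n=\log^3n$, $a=1/(1+\alpha)$ and $\delta=(l_n/n)^{1/(1+a+(1-a)\gamma)}$, which is the claimed rate. Let $\kappa\le K$ be the least integers with
\[
2^\kappa\ge l_n\delta^{-(1-a)\gamma},\qquad2^K\ge l_n\delta^{-\gamma}.
\]
The function $\varphi=x_d-b$ is $\gamma$-approximable, since carrying $x_d$ through the layers takes $O(L)$ coefficients. The density bound gives $\Prob(|\varphi(X)|\le2y)\lesssim y$. Hence, by \eqref{eq:approx},
\[
\Delta(h^*,\cH_k)\lesssim(2^k/l_n)^{-1/\gamma}\qquad(\kappa\le k\le K).
\]
Let $h\in\cH_K$ be closest to $h^*$. Then $\cE(h)\lesssim\delta$ and $\Delta(h,\cH_k)\le2\Delta(h^*,\cH_k)$.

Apply Theorem~\ref{thm:chain} with $t=\delta^a$ and $\epsilon=1/n$. Both $\omega(t)$ and $2^\kappa/(nt)$ are $O(\delta)$, and $2^K/n\lesssim\delta^{1+a(1-\gamma)}\le\delta$. Because $\gamma<1$, the sum is bounded by a decreasing geometric series whose first term is of order $(\delta^{1+a}\delta^{1-a})^{1/2}=\delta$. The exceptional event contributes at most $2/n$.
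\end{proof}

\subsection*{Proof of the price of clipping}

\begin{proof}[\bf Proof of Theorem~\ref{thm:clip}, lower bound]
Use the index $1$ for a class with the largest $a_i$, and the index $2$ for a class with the largest $b_i$. They may be the same class. For a small constant $c_0>0$, put
\[
\delta=n^{-1/(1+a_1+b_2)},\qquad s=\delta^{a_1},\qquad t=200\,\delta^{a_2},\qquad M=\lfloor c_0\delta^{-b_2}\rfloor .
\]
Then $200s\le t\to0$, $M\to\infty$, and, for large $n$,
\begin{equation}\label{eq:scales}
\frac{c_0\delta}2\le\frac M{ns}\le c_0\delta,\qquad\delta=s^{1+\alpha_1}\le t^{1+\alpha_2}.
\end{equation}
Our distributions are supported on $x_0=(-\frac12,\dots,-\frac12)$ and on $M$ points $x_1,\dots,x_M$ of a grid in $[\frac12,1)^d$ with spacing $r=1/(2\lceil M^{1/d}\rceil)$.

\medskip\noindent\textit{Step 1: two models with the same net counts.}
Let $u,v\in(0,1]$, $p=e^{-u}$ and $q=e^{-v}$. Say that $x_j$ has \emph{type} $(u,v)$ if the masses $w_j^\pm=P(X=x_j,Y=\pm1)$ are
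\[
nw_j^+=\frac{\xi_j\,p}{(1-p)(1-q)},\qquad nw_j^-=\frac{\xi_j\,q}{(1-p)(1-q)},
\]
where $\xi_j$ is a standard exponential variable. Put $\Lambda(u)=(1-e^{-u})^{-1}-\frac12$, so that $u\Lambda(u)\to1$ as $u\to0$. Then
\begin{equation}\label{eq:type}
m(x_j)=\tanh\frac{v-u}2,\qquad
w_j^+-w_j^-=\frac{\xi_j[\Lambda(u)-\Lambda(v)]}n,\qquad
\E[w_j^++w_j^-]\le\frac8{nuv}.
\end{equation}
Given $\xi_j$, let $Z_j$ be the difference of independent Poisson variables with means $nw_j^+$ and $nw_j^-$. Averaging over $\xi_j$, we find for $|z|=1$ that
\[
\E z^{Z_j}=\Big(1-\frac{p(z-1)+q(z^{-1}-1)}{(1-p)(1-q)}\Big)^{-1}=\frac{1-p}{1-pz}\cdot\frac{1-q}{1-q/z}.
\]
This is the classical factorization for a random walk at an exponential time. It shows that
\[
[\Lambda(u)+\Lambda(v)]\,\Prob(Z_j=k)=
\begin{cases}e^{-uk},&k\ge0,\\ e^{-v|k|},&k\le0.\end{cases}
\]
The right half depends only on $u$ and the left half only on $v$. We can therefore exchange halves between two types. Consider
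\[
\text{model 1: types }(s,3s)\text{ and }(t,t+2s);\qquad
\text{model 2: types }(s,t+2s)\text{ and }(t,3s).
\]
In each model, the points $x_1,\dots,x_M$ receive their types and their variables $\xi_j$ independently. Type $(u,v)$ has probability $[\Lambda(u)+\Lambda(v)]/\Lambda_0$, where
\[
\Lambda_0=\Lambda(s)+\Lambda(3s)+\Lambda(t)+\Lambda(t+2s).
\]
In \emph{both} models, $Z_1,\dots,Z_M$ are then independent with the same law:
\begin{equation}\label{eq:same}
\Lambda_0\,\Prob(Z_j=k)=
\begin{cases}e^{-sk}+e^{-tk},&k\ge0,\\ e^{-3s|k|}+e^{-(t+2s)|k|},&k\le0.\end{cases}
\end{equation}

\medskip\noindent\textit{Step 2: typical realizations.}
Let $Q=\sum_{j=1}^M(w_j^++w_j^-)$. Call a realization of model~1 \emph{good} if $Q\le\sqrt{c_0}\,s^{\alpha_1}$ and at least $0.98M$ points have $w_j^+-w_j^-\ge1/(200ns)$. Call a realization of model~2 \emph{good} if $Q\le\sqrt{c_0}\,t^{\alpha_2}$ and at least $0.08M$ points have $w_j^--w_j^+\ge1/(4ns)$.

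Each model is good with probability at least $1-8\sqrt{c_0}-o(1)$. Indeed, \eqref{eq:scales} and \eqref{eq:type} give $\E Q\le8c_0\delta/s=8c_0s^{\alpha_1}$ in model~1 and $\E Q\le8c_0\delta/t\le8c_0t^{\alpha_2}$ in model~2. Markov's inequality then controls $Q$. For large $n$, a point of model~1 has type $(s,3s)$ and $\xi_j\ge0.01$ with probability at least $0.982$. A point of model~2 has type $(t,3s)$ and $\xi_j\ge1$ with probability at least $0.09$. By \eqref{eq:type}, these points satisfy the required inequalities, and the law of large numbers applies.

Take $\sqrt{c_0}\le1/4$. Complete a good realization to a probability law $P$ by giving $x_0$ the mass $1-Q$ and choosing $m_0=m(x_0)$ so that $\E Y=1/2$. Since $Q\le1/4$, we have $m_0\in[1/4,1]$.

We check that $P\in\cP$. Let $\chi:\mathbb R^d\to[0,1]$ be smooth, equal to one near the origin, and supported in $(-\frac12,\frac12)^d$. In the two models, respectively, $m$ has the versions
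\[
\tanh s+(m_0-\tanh s)\chi(x-x_0),\qquad
m_0\chi(x-x_0)+\sum_{j=1}^Mm(x_j)\,\chi\Big(\frac{x-x_j}r\Big).
\]
The first has bounded $\mathcal C_{\beta_1}$ norm. In the second, the supports are disjoint and $t/3\le|m(x_j)|\le t$. Its $\mathcal C_{\beta_2}$ norm is $O(1+tr^{-\beta_2})=O(1)$, because $M^{\beta_2/d}\le\delta^{-a_2}$.

For the margin condition, let $y<1/4$. Then $\Prob(|m(X)|\le y)\le Q$, and this probability vanishes if $y<s/4$ in model~1 or $y<t/4$ in model~2. So in model~$i$ we have $\Prob(|m(X)|\le y)\le(4y)^{\alpha_i}$ for every $y>0$. Thus $P\in\cP(\alpha_i,\beta_i,B)$ when $B$ is large enough.

\medskip\noindent\textit{Step 3: a sample of fixed size.}
Fix a good realization. Let $H_\pm$ be the number of labels equal to $\pm1$, and let $Z_j'=\sum_iY_i\one\{X_i=x_j\}$. The vector $(H_+,Z_1',\dots,Z_M')$ determines $\sum_iY_i\delta_{X_i}$, since the net count at $x_0$ is $2H_+-n-\sum_{j\ge1}Z_j'$.

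Put $p_+=3/4$, $p_-=1/4$ and $Q_\pm=\sum_{j\ge1}w_j^\pm$. We have $H_+\sim\mathrm{Bin}(n,3/4)$. Given $H_+$, the numbers of observations with label $\pm1$ on $\{x_1,\dots,x_M\}$ are independent $\mathrm{Bin}(H_\pm,Q_\pm/p_\pm)$ variables. These observations are allocated to the points with probabilities $w_j^\pm/Q_\pm$.

Replace the two binomial variables by independent Poisson variables with means $nQ_\pm$. The counts at the points become independent Poisson variables with means $nw_j^\pm$, independent of $H_+$. By Lemma~\ref{lem:poisson} and the bound $\E|\sqrt{H_\pm}-\sqrt{np_\pm}|\le1$, this changes the joint law in total variation by at most
\[
\sum_\pm\Big(\frac{Q_\pm}{p_\pm}+\sqrt{\frac{Q_\pm}{p_\pm}}\Big)\le8\sqrt Q\le8c_0^{1/4}.
\]
So $(H_+,Z')$ is within this distance of $(H,Z)$, where $H\sim\mathrm{Bin}(n,3/4)$ is independent of everything else. The pair $(H,Z)$ is defined for all realizations, good or not. By \eqref{eq:same}, its averaged law is the same in the two models.

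\medskip\noindent\textit{Step 4: conclusion.}
Take any net-count rule, viewed as a function of $(H_+,Z')$, and extend it arbitrarily to values that no sample produces. Let $A$ be the event that it predicts $-1$ at $0.04M$ or more of the points $x_1,\dots,x_M$. Write $\Prob_i$ for the joint law of the realization, the sample and the rule in model~$i$. By Steps 2 and~3,
\[
\Prob_1(\text{good},A)+\Prob_2(\text{good},A^c)\ge1-16\sqrt{c_0}-16c_0^{1/4}-o(1)\ge\frac12
\]
for small $c_0$ and large $n$.

A wrong prediction at $x_j$ adds $|w_j^+-w_j^-|$ to the excess error. On the first event the excess error is thus at least $0.02M/(200ns)$. On the second it is at least $0.04M/(4ns)$. By \eqref{eq:scales}, both are at least $10^{-4}c_0\delta/2$. One of the two events has probability at least $1/4$, so $\sup_{P\in\cP}\E\,\cE(\hat h)\gtrsim\delta$.
\end{proof}

We now justify the statement about densities in Remark~\ref{rem:scope}. Fix $n$, $\lambda$ and a prior on a standard Borel space that indexes functions bounded by $1$, jointly measurably. Almost every $x$ is a Lebesgue point of the bounded map $x\mapsto(f(x),\sign f(x))\in L^1(\pi)^2$. A small translation of the construction places $x_0,\dots,x_M$ at such points. Spread each atom uniformly over a small ball on which $m$ is constant. The new law belongs to the same class. The Gibbs weight lies in $[e^{-2\lambda},1]$ and is Lipschitz in the values $f(X_i)$. Hence, as the radius tends to zero, the expected excess error of the draw tends to its value under the discrete law.

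\begin{proof}[\bf Proof of Theorem~\ref{thm:clip}, upper bounds]
A $\mathcal C_\beta$ ball has a supremum-norm $y$-net whose log-cardinality is $O(y^{-d/\beta})$ \citep{kolmogorov}. Taking signs gives finite sets $\mathcal G_i(y)$ of classifiers with
\[
\log|\mathcal G_i(y)|\lesssim y^{-d/\beta_i},\qquad
\min_{h\in\mathcal G_i(y)}\cE(h)\le By^{1+\alpha_i}\quad\text{for all }P\in\cP(\alpha_i,\beta_i,B).
\]

For (ii), list $\mathcal G_i(2^{-1}),\mathcal G_i(2^{-2}),\dots$ in order, and interleave the finitely many lists. For dyadic $y$, each element of $\mathcal G_i(y)$ has an index with $\log(2j)\lesssim y^{-d/\beta_i}$. Apply Theorem~\ref{thm:oracle} with $t=y\asymp n^{-1/(2+\alpha_i+d/\beta_i)}$.

For (i), keep $\delta$ from the lower bound and let $\mathcal G=\bigcup_i\mathcal G_i(\delta^{a_i})$. Then $\log|\mathcal G|\lesssim\delta^{-b_2}$, and for each $P\in\cP$ some $h\in\mathcal G$ has $\cE(h)\le B\delta$. Take the uniform prior on $\{Fg:g\in\mathcal G\}$ and $\lambda=n/F$. The posterior weight of $g$ is proportional to $\exp[-2e(g)]$.

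Let $x=\log(2|\mathcal G|/\epsilon)$. With posterior probability at least $1-\epsilon$ we have $e(\hat h)\le e(h)+x$. Lemma~\ref{lem:bern} and a union bound then give, with probability at least $1-2\epsilon$,
\[
\cE(\hat h)\le\cE(h)+\sqrt{2x\Delta(\hat h,h)/n}+2x/n .
\]
By \eqref{eq:noise}, this implies $\cE(\hat h)\le3\cE(h)+\omega(t)+Cx/(nt)$ for $t\le1$. Take $t=\delta^{a_1}$. Since $\alpha_1$ is the smallest margin exponent, $\omega(t)\le B\delta$ throughout $\cP$. Also $\delta^{-b_2}/(nt)=\delta$. Integrating the tail bound gives $\E\,\cE(\hat h)\lesssim\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nofast}]
Choose $\beta'$ with $d/\beta'<b$. Theorem~\ref{thm:clip}(i), applied to $(0,\beta')$ and $(\alpha,\beta)$, gives a lower bound of order $n^{-1/(2+b)}$ on the union. By hypothesis, the excess error on the first class is of smaller order. The bound therefore holds on the second class.
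\end{proof}

\subsection*{Auxiliary lemmas}

\begin{lemma}\label{lem:levy}
Let $\zeta=c/G^2$, where $c>0$ and $G$ is standard normal. For $s\ge0$ and $z>0$,
\[
\tfrac12\exp\big(-\sqrt{2cs}-2c/z\big)\le\E\big[e^{-s\zeta}\one\{\zeta\le z\}\big]\le\exp\big(-\sqrt{2cs}\big).
\]
\end{lemma}
\begin{proof}
The variable $\zeta$ has the L\'evy law, whose Laplace transform is $\exp(-\sqrt{2cs})$. This gives the upper bound. Put $s'=s+2c/z^2$. Differentiating the transform shows that the law tilted by $e^{-s'\zeta}$ has mean $\sqrt{c/(2s')}\le z/2$. By Markov's inequality,
\[
\E\big[e^{-s'\zeta}\one\{\zeta\le z\}\big]\ge\tfrac12\exp(-\sqrt{2cs'}).
\]
It remains to use $s\le s'$ and $\sqrt{2cs'}\le\sqrt{2cs}+2c/z$.
\end{proof}

\begin{lemma}[Bernstein's inequality; see \citealp{massart}]\label{lem:bern}
If $|\phi|\le1$ and $x>0$, then $|\sum_i\phi(X_i,Y_i)-n\E\phi|\le\sqrt{2xn\E\phi^2}+x$ with probability at least $1-2e^{-x}$.
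\end{lemma}

\begin{lemma}\label{lem:poisson}
The total variation distance between $\mathrm{Bin}(N,p)$ and $\mathrm{Poisson}(\mu)$ is at most $p+|\sqrt{Np}-\sqrt\mu|$.
\end{lemma}
\begin{proof}
The distance between $\mathrm{Bin}(N,p)$ and $\mathrm{Poisson}(Np)$ is at most $p$ \citep{barbour}. Poisson laws with means $\mu$ and $\mu'$ have Hellinger affinity $A=\exp[-(\sqrt\mu-\sqrt{\mu'})^2/2]$. Their distance is at most $\sqrt{1-A^2}\le|\sqrt\mu-\sqrt{\mu'}|$.
\end{proof}

\end{document}
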